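# Dynamic Model Synchronization Is Competitive with Hindsight

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic model synchronization lets $k$ online learners communicate only when the variance of their models is large. We show that this principle can compete with a planner who knows all future data. For a large class of convex update rules, and on every input, a threshold rule that tolerates variance $(1+\epsilon)\Delta$ synchronizes at most $O(\epsilon^{-2})$ times as often as the best schedule that keeps variance $\Delta$. The ratio is independent of $k$, the horizon and the dimension, although the two systems follow different trajectories. For learners that share an arbitrarily drifting distribution, we implement the rule by a decentralized protocol. Its monitoring overhead is, up to logarithms, the squared movement of a *single* learner divided by $\Delta$, which no protocol can avoid in general. For short update steps, a variant is also within a factor $k^{o(1)}$, up to logarithms and this overhead, of clairvoyant schedules that pay only for the individual models they overwrite.

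## 1 Introduction

A distributed online prediction system consists of $k$ learners that serve separate data streams and occasionally mix their models. Kamp et al. [2014] proposed to let the data decide when to mix: the learners communicate only when the variance of their models may have passed a threshold $\Delta$. They bounded the regret of operators that respect such a threshold, observed large savings in experiments, and left the theory of these savings open. The question behind their proposal is how much of the possible saving a protocol can collect. Every input has a cheapest way of keeping the variance below $\Delta$, available to someone who knows all future examples at all nodes. How close to it can an online, decentralized protocol come?

The guarantees we know of do not address this question. Analyses of periodic averaging give a period that is sufficient for a whole class of problems [Dekel et al., 2012, Stich, 2019, Sahu et al., 2026]. Work on consensus control determines how much variance learning can tolerate [Kong et al., 2021]. For dynamic averaging, the number of synchronizations has been bounded by the total distance travelled by all learners, divided by $\sqrt\Delta$ [Kamp et al., 2016, 2019]. This bound can be large when no communication is needed at all. Theologitis et al. [2025] estimate the variance more sharply by sketches, but every learner then sends a message in every round. Competitive guarantees do exist for tracking and allocation problems [Davis et al., 2006, Yi and Zhang, 2012], where the monitored data do not depend on the algorithm's decisions. In learning they do. One synchronization changes all later updates, so a clairvoyant schedule can steer its models to a region where they stay together for free.

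In this work we show that such steering is worth only a constant factor (Sec. 3.1). Allowing the online system a slightly larger threshold, in the manner of Sleator and Tarjan [1985], we prove that it competes on every input with every schedule, in both synchronizations and loss. We then show how to watch the variance cheaply (Sec. 3.2). In place of a safe zone around a reference vector [Sharfman et al., 2007], each learner keeps a clock that sums its squared step lengths. For identically distributed streams, two models cannot separate much faster than their clocks allow, however far they travel together. The resulting protocol can be cheaper than that of Kamp et al. [2014] by a factor of almost $k$. Next, we show that for short steps even clairvoyant balancing of subsets saves little over full averaging (Sec. 3.3). Finally, we prove lower bounds for the competitive ratio and for the monitoring cost, and show that the constant ratio depends on Euclidean geometry (Sec. 4).

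## 2 Preliminaries

This section fixes the model, the class of update rules, and the benchmark.

### 2.1 Distributed Online Prediction

There are $k\ge2$ **learners** with models in a separable real Hilbert space, which covers linear and kernel models. In round $t\in[T]$, learner $l$ predicts, observes an example $z_{t,l}$, and replaces its model $w$ by $\varphi(w,z_{t,l})$. We call $g(w,z)=\varphi(w,z)-w$ the **step**.

An **input** is any array of examples. An **environment** is a fixed sequence of distributions $\mathcal D_1,\dots,\mathcal D_T$. It generates an input by drawing all $z_{t,l}\sim\mathcal D_t$ independently. As in Kamp et al. [2014], the distribution may change arbitrarily in every round.

A **configuration** $W=(w_1,\dots,w_k)$ has norm $\|W\|^2=\frac1k\sum_l\|w_l\|^2$, mean $\overline W$, and centered part $W^\circ=(w_l-\overline W)_l$. Its **variance** $\delta(W)$ satisfies

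$$\delta(W)=\|W^\circ\|^2=\frac1{k^2}\sum_{l<l'}\|w_l-w_{l'}\|^2,\qquad \|W\|^2=\|\overline W\|^2+\|W^\circ\|^2. \tag{1}$$

Between rounds, the learners may exchange **messages** with a coordinator. A message holds at most one model and a constant number of scalars. We write $C$ for the total number of messages, counting both directions and including those spent on monitoring.

### 2.2 Nonexpansive Update Rules

**Definition 1** *An update rule is **nonexpansive** if $\|\varphi(d,z)-\varphi(s,z)\|\le\|d-s\|$ for all $d,s,z$. It is **firmly nonexpansive** if*

$$\|\varphi(d,z)-\varphi(s,z)\|^2+\|g(d,z)-g(s,z)\|^2\le\|d-s\|^2 .$$

Unless stated otherwise, $\varphi$ is firmly nonexpansive. This holds for proximal steps on closed convex losses, for gradient steps of size at most $1/L$ on convex $L$-smooth losses, and for partial moves towards a convex projection [Bauschke and Combettes, 2011]. It therefore holds for all loss-proportional convex updates of Kamp et al. [2014], including passive aggressive updates [Crammer et al., 2006].

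The mean map $w\mapsto\mathbb E\varphi(w,z)$ is again nonexpansive. Hence, for independent examples $z,z'$ from one distribution, splitting into mean and fluctuation gives

$$\mathbb E\|\varphi(a,z)-\varphi(b,z')\|^2\le\|a-b\|^2+\mathbb E\|g(a,z)\|^2+\mathbb E\|g(b,z')\|^2. \tag{2}$$

### 2.3 Averaging in Hindsight

**Definition 2** *Fix an input and a common initial model. A **run** $\mathbf W$ starts with this model at all learners. In round $t$, the local updates turn $W_{t-1}$ into $W_t'$, which is then replaced by any configuration $W_t$ with the same mean. Models changed by this replacement are **overwritten**. A **$\Delta$-run** has $\delta(W_t)\le\Delta$ for all $t$. It is **safe** if each overwritten model is placed within $2\sqrt\Delta$ of the mean.*

Let $m(\mathbf W)$ be the number of rounds in which some model is overwritten, and $M(\mathbf W)$ the total number of overwritten models. A benchmark run may be chosen with knowledge of the entire input, and it pays nothing for monitoring.

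The $\Delta$-runs are exactly what the partial averaging operators of Kamp et al. [2014] can produce with batch size one. They include periodic, gossip and hierarchical averaging whenever these keep the variance below $\Delta$. A run that keeps all models within $\sqrt\Delta$ of a common reference vector is safe, whichever reference vectors and balancing strategy it uses.

To account for loss, let $G_t(\mathbf W)=W_t'-W_{t-1}$ and define the **squared movement** and the **discrepancy**

$$Q(\mathbf W)=\sum_t\|G_t(\mathbf W)\|^2,\qquad N(\mathbf D,\mathbf S)=\sum_t\|G_t(\mathbf D)-G_t(\mathbf S)\|^2 .$$

Both are averages over the learners, and

$$Q(\mathbf D)\le2Q(\mathbf S)+2N(\mathbf D,\mathbf S). \tag{3}$$

For passive aggressive classification of unit vectors, the step length equals the hinge loss. Then $Q$ is the cumulative squared loss per learner, and $N/T$ bounds the squared regret studied by Kamp et al. [2014].

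## 3 Competitive Synchronization

We first analyze a threshold rule that is told the variance. We then replace this knowledge by a monitoring protocol, and finally compare with benchmarks that are charged per model.

### 3.1 Threshold Synchronization

We use two operations that preserve the mean. **Averaging** sets the centered part of a configuration to zero. **Clipping**, applied when the variance exceeds $\Delta$, rescales the centered part to norm $\sqrt\Delta$.

Kamp et al. [2014] bound regret through the squared distance between two systems. We use the same potential to count synchronizations, much as the perceptron argument counts mistakes [Novikoff, 1962]. The point is that synchronizing at high variance makes progress towards *every* configuration of low variance.

**Lemma 3** *Let $D,S$ be configurations with $\|D^\circ\|=x\sqrt\Delta$ and $\delta(S)\le\Delta$.*

*(a) Averaging $D$ decreases $\|D-S\|^2$ by at least $x(x-2)\Delta$. For $x>1$, clipping $D$ decreases it by at least $(x-1)^2\Delta$.*

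*(b) If $S'$ has the same mean as $S$ and agrees with it outside $A\subseteq[k]$, then*

$$\|D-S\|^2\le\|D-S'\|^2+\frac1k\sum_{l\in A}\|d_l^\circ-s_l^\circ\|^2 .$$

*Proof.* The means do not change, so by (1) only the centered parts matter. For (a), take $\Delta=1$ and write $D^\circ=xU$ with $\|U\|=1$. For $0\le\beta\le x$,

$$\|xU-S^\circ\|^2-\|\beta U-S^\circ\|^2=(x-\beta)\big(x+\beta-2\langle U,S^\circ\rangle\big)\ge(x-\beta)(x+\beta-2).$$

Set $\beta=0$ or $\beta=1$. For (b), the centered parts of $S$ and $S'$ agree outside $A$, and the terms of $\|D^\circ-S'^\circ\|^2$ indexed by $A$ are nonnegative. □

For $1<\alpha\le\alpha'$, an **$(\alpha,\alpha')$-threshold run** $\mathbf D$ overwrites models only by clipping, clips only when $\delta(D_t')>\alpha^2\Delta$, and keeps $\delta(D_t)\le\alpha'^2\Delta$. With exact knowledge of the variance, one can take $\alpha'=\alpha$.

**Theorem 4** *On every input, every $(\alpha,\alpha')$-threshold run $\mathbf D$ and every $\Delta$-run $\mathbf S$ satisfy*

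$$(\alpha-1)^2\,m(\mathbf D)+N(\mathbf D,\mathbf S)/\Delta\le(\alpha'+1)^2\,m(\mathbf S).$$

*Without the term $N/\Delta$, this holds for all nonexpansive update rules.*

*Proof.* The potential $\|D_t-S_t\|^2$ starts at zero and is nonnegative. By Def. 1, the local updates decrease it by at least $\|G_t(\mathbf D)-G_t(\mathbf S)\|^2$. For merely nonexpansive rules, they do not increase it. Now consider the overwrites of round $t$.

If only $\mathbf D$ acts, the potential falls by at least $(\alpha-1)^2\Delta$, by Lm. 3(a). If only $\mathbf S$ acts, it rises by at most $\|D_t^\circ-S_t^\circ\|^2\le(\alpha'+1)^2\Delta$, by Lm. 3(b). If both act, the means are unchanged and both resulting variances are at most $\Delta$. By (1), the potential then rises by at most

$$4\Delta\le\big((\alpha'+1)^2-(\alpha-1)^2\big)\Delta .$$

Summing over the rounds gives the claim. □

For strongly convex losses, the benchmark can be defined by accuracy alone, with no reference to variance.

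**Corollary 5** *Let $\varphi$ be a gradient step of size $\gamma\le1/(2L)$ on $\mu$-strongly convex, $L$-smooth losses, and let $\kappa=L/\mu$. Let $\mathbf D$ be a threshold run with constant $\alpha,\alpha'$. On every input:*

*(a) If a run $\mathbf S$ tracks targets $u_t$ with $\frac1k\sum_l\|s_{t,l}-u_t\|^2\le\Delta$ for all $t$, then $\mathbf D$ tracks them with error $O(\kappa\Delta)$, and $m(\mathbf D)=O(m(\mathbf S))$.*

*(b) Let $\mathbf A$ be the run that averages in every round. Then $\|D_t-A_t\|^2=O(\kappa\Delta)$ for all $t$. If some scheme keeps $\|S_t-A_t\|^2\le\Delta$ by arbitrary overwrites in $m$ rounds, not necessarily preserving the mean, then $m(\mathbf D)=O(\kappa m)$.*

*Proof.* Consider two runs whose difference $E$ always satisfies $\|E^\circ\|^2\le\theta$. Let $H$ be the configuration of their gradient differences in some round. Strong convexity and co-coercivity give $\langle H,E\rangle\ge\frac\mu2\|E\|^2+\frac1{2L}\|H\|^2$. Hence

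$$\langle\overline H,\overline E\rangle=\langle H,E\rangle-\langle H,E^\circ\rangle\ge\frac\mu2\|\overline E\|^2+\frac1{4L}\|H\|^2-L\theta .$$

The next difference of means therefore satisfies $\|\overline E-\gamma\overline H\|^2\le(1-\gamma\mu)\|\overline E\|^2+2\gamma L\theta$. By induction $\|\overline E\|^2\le2\kappa\theta$, so $\|E\|^2\le(2\kappa+1)\theta$.

In (a), $\mathbf S$ is a $\Delta$-run, because the mean minimizes the average squared distance. Apply the bound above with $\theta=(\alpha'+1)^2\Delta$, and then Thm. 4.

In (b), apply it to $\mathbf D$ and $\mathbf A$. It follows that $\|D_t-S_t\|^2=O(\kappa\Delta)$ at all times. Also $\delta(S_t)\le\Delta$. By Lm. 3(a), $\mathbf D$ clips $O(\kappa)$ times after each overwriting round of the scheme and before the next. It never clips before the first. □

### 3.2 Monitoring with Local Clocks

The variance is a global quantity, and the messages needed to watch it must be counted. Local conditions based on a reference vector are violated whenever the learners move, even if they move together. The next lemma gives a different certificate. It is a self-normalized martingale bound in the style of de la Peña [1999], and it needs no bound on the steps.

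**Lemma 6** *In any environment, let two learners with models $a_t,b_t$ run without synchronization from time $s$. Let $q_t$ be the sum of their squared step lengths since $s$. For $h,\lambda>0$, with probability at least $1-e^{-\lambda}$,*

$$\|a_t-b_t\|\le\|a_s-b_s\|+(1+\lambda)\sqrt h+\frac{3q_t}{2\sqrt h}\qquad\text{for all }t\ge s.$$

*Proof.* Rescale so that $h=1$, and let $\phi(u)=\sqrt{1+\|u\|^2}$. Condition on the current models $a,b$, and put $u=a-b$ and $\hat u=u/\phi(u)$. Concavity of the square root gives

$$\phi(u+v)\le\phi(u)+\langle\hat u,v\rangle+\|v\|^2/2 .$$

Define $\xi(z)=\langle\hat u,g(a,z)\rangle$ and $\zeta(z)=\langle\hat u,g(b,z)\rangle$. Nonexpansiveness says that $\|u+g(a,z)-g(b,z)\|\le\|u\|$, which implies $\xi(z)\le\zeta(z)$ for every $z$.

Let the learners now receive $z,z'$ and take steps $g,g'$. Since $\|g-g'\|^2/2\le\|g\|^2+\|g'\|^2$ and $\|\hat u\|\le1$, the increment of $\phi(a_t-b_t)-\frac32q_t$ is at most

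$$\xi(z)-\xi(z)^2/2-\zeta(z')-\zeta(z')^2/2 .$$

For real $x$ we have $e^{x-x^2/2}\le e^x/\cosh x=1+\tanh x$. The examples are independent and identically distributed, so the exponential of the increment has expectation at most

$$(1+\mathbb E\tanh\xi)(1-\mathbb E\tanh\zeta)\le1-(\mathbb E\tanh\xi)^2\le1 .$$

Thus $\exp(\phi(a_t-b_t)-\frac32q_t)$ is a nonnegative supermartingale. By Ville's maximal inequality, it ever exceeds $e^\lambda$ times its initial value with probability at most $e^{-\lambda}$. Finally, $\|u\|\le\phi(u)\le\|u\|+1$. □

By (1), the variance is a sum over pairs. We estimate this sum by threshold sampling [Duffield et al., 2005]; for earlier uses of randomization in distributed monitoring, see Cormode et al. [2011] and Giatrakos et al. [2016]. Most pairs receive a large random radius, and Lm. 6 lets us ignore them for a long time.

Fix a variance level $V$, an accuracy $\eta\in(0,1/10]$ and a failure probability $p\in(0,1)$. Set

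$$\lambda=\ln\frac{4k^2T^2}{p},\qquad n=\Big\lceil\frac{\eta k^2}{4\lambda}\Big\rceil,\qquad P=\frac{800\lambda^3(\lambda+4)^2}{\eta^6}.$$

The protocol works in **phases**. At the start of a phase, each pair $e$ of learners independently receives a **radius** $\rho_e$, with $\rho_e^2$ uniform on $\{\eta V,2\eta V,\dots,n\eta V\}$. Its **quantum** $h_e$ is the largest number $2^i$, $i\in\mathbb Z$, not exceeding $\eta^2\rho_e^2/(\lambda+4)^2$. For a vector $x=(x_e)$ of pair distances, define

$$\Psi(x)=\frac1{k^2}\sum_{e:\,x_e\ge\rho_e}\max(x_e^2,\,n\eta V).$$

Learner $l$ keeps a **clock** $q_l$, the sum of its squared step lengths in the phase. A pair $e$ is **due** in a round if $\lfloor q_l/h_e\rfloor$ changes for one of its members. The coordinator stores a value $y_e$ for each pair, and the pair is **watched** if $y_e\ge\rho_e$. A phase ends with a **resolution rule**, which may be any operation that preserves the mean and leaves variance at most $V$. Alg. 1 gives the protocol, with $x_e$ denoting the current distance of the pair $e$.

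**Algorithm 1** Clock-Based Synchronization Protocol

```
Start of a phase (the coordinator knows all models):
  for every pair e: draw ρ_e, compute h_e, set y_e ← x_e/(1−η)
  send h_l = min{h_e : l ∈ e} to each learner l, which sets q_l ← 0
Round t at learner l:
  predict, take the local step g, and set q_l ← q_l + ‖g‖²
  if ⌊q_l/h_l⌋ has changed then report q_l
Round t at the coordinator:
  if some learner has reported then
    for every pair e that is due or watched:
      poll both models (each learner at most once per round)
      y_e ← x_e/(1−η)
  if Ψ(y) > (1+5η)V then raise an alarm
  if there is an alarm, or the reports and polls of this phase
  have used more than k messages, then
    collect all models, apply the resolution rule, return the models
    end the phase
```

Because the quanta are powers of two, the reports tell the coordinator exactly which pairs are due.

**Theorem 7** *Let Alg. 1 produce the run $\mathbf D$ with $J$ phases, of which $J_a$ end in an alarm. Then $C\le8kJ$. In every environment, with probability at least $1-p$:*

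*(a) in every round with an alarm, $\delta(D_t')>V$;*

*(b) in every other round, $\delta(D_t')\le(1+8\eta)V$;*

*(c) $J\le2J_a+2PQ(\mathbf D)/(kV)+2\log_2(4/p)$.*

*Proof.* A phase uses $k$ messages to start and $3k$ to end. Its reports and polls use at most $k$ messages before its last round and $3k$ in that round. Hence $C\le8kJ$.

Rescale so that $V=1$. Condition on the history up to the start of a phase. Its *free continuation* is the trajectory up to time $T$ with no further overwrites. This trajectory is independent of the new radii, and it agrees with the actual one until the resolution.

*Accuracy of $\Psi$.* Fix $x$ and let $v=k^{-2}\sum_ex_e^2$. A pair with $x_e^2\ge n\eta$ always contributes $x_e^2$ to the sum defining $\Psi$. Any other pair contributes $n\eta$ with probability $\lfloor x_e^2/\eta\rfloor/n$. Hence $v-\eta/2\le\mathbb E\Psi(x)\le v$.

If $n=1$, nothing is random. Otherwise $\Psi(x)$ is a nonnegative constant plus $n\eta/k^2\le\eta^2/(2\lambda)$ times a sum $\Sigma$ of independent Bernoulli variables. Since $\mathbb Ee^{\pm\eta\Sigma}\le e^{(\pm\eta+\eta^2)\mathbb E\Sigma}$, the sum deviates from its mean in a given direction by more than $\eta\mathbb E\Sigma+\lambda/\eta$ with probability at most $e^{-\lambda}$. So each side of

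$$(1-\eta)v-\eta\le\Psi(x)\le(1+\eta)v+\eta \tag{4}$$

fails with probability at most $e^{-\lambda}$.

For every phase and every time of its free continuation, including the start, we require the lower bound in (4) for the true distances $x$ and the upper bound for $x/(1-\eta)$. We also require Lm. 6 with $h=h_e$ for every pair and every starting time. There are at most $T$ phases, so these are at most $T(2(T+1)+k^2T/2)\le2k^2T^2$ events. All of them hold with probability at least $1-p/2$, and we assume that they do.

*(a)* At the start of a phase, and after the polls of any round with a report, all watched pairs have just been measured. Hence $\Psi(y)\le\Psi(x/(1-\eta))$. If the variance is at most one, then (4) gives

$$\Psi(y)\le\frac{1+\eta}{(1-\eta)^2}+\eta\le1+5\eta .$$

This applies in particular at the start of the phase. Since $y$ changes only in rounds with a report, (a) follows.

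*(b)* After the polls of a round, suppose that $e$ was last measured at distance $x_e^0$. Each of its two clocks has since advanced by less than $h_e$. By Lm. 6,

$$x_e\le x_e^0+(\lambda+4)\sqrt{h_e}\le x_e^0+\eta\rho_e .$$

If $x_e\ge\rho_e$, it follows that $y_e=x_e^0/(1-\eta)\ge x_e$. Thus $\Psi(y)\ge\Psi(x)$. In the absence of an alarm, (4) bounds the variance by $(1+6\eta)/(1-\eta)\le1+8\eta$.

*(c)* At the beginning of each round, $\Psi(y)\le1+5\eta\le3/2$. Each watched pair contributes at least $n\eta/k^2\ge\eta^2/(4\lambda)$, so at most $6\lambda/\eta^2$ pairs are watched. A round with $j\ge1$ due pairs has at most $2j$ reports, and measuring a pair takes at most four messages. The round therefore costs at most $6j+24\lambda/\eta^2\le25\lambda j/\eta^2$ messages. At any time, the reports and polls of the phase have cost at most

$$Z=\frac{25\lambda}{\eta^2}\sum_{e=\{l,l'\}}\frac{q_l+q_{l'}}{h_e}.$$

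Let $\bar q$ be the average clock. Call a phase *unlucky* if at its end $Z>k$ and $\bar q\le k/P$. We bound the probability of this without conditioning on the events above. Since $\sum_{j\le n}1/j\le\lambda$,

$$\mathbb E\frac1{h_e}\le\frac{2(\lambda+4)^2}{\eta^3}\cdot\frac\lambda n\le\frac{8\lambda^2(\lambda+4)^2}{\eta^4k^2}.$$

Fix the free continuation and take its last time with $\bar q\le k/P$. At that time, the expectation of $Z$ over the radii is at most $P\bar q/4\le k/4$. As $Z$ is nondecreasing, each phase is unlucky with probability at most $1/4$, conditionally on the past.

Let $U_j$ count the unlucky phases among the first $j$. Since $5/4<\sqrt2$, the process $2^{U_j-j/2}$ is a supermartingale. With probability at least $1-p/2$, therefore, $U_J\le J/2+\log_2(2/p)$. Every phase but the last ends in an alarm, is unlucky, or contributes more than $k/P$ to $Q(\mathbf D)$. Hence

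$$J\le1+J_a+J/2+\log_2(2/p)+PQ(\mathbf D)/k,$$

which is (c). □

Combining the monitor with clipping gives our main result.

**Theorem 8** *Let $\epsilon\in(0,1]$. Run Alg. 1 with $V=(1+\epsilon/5)^2\Delta$, $\eta=\epsilon/30$, and the resolution rule that clips if the variance exceeds $V$. In every environment, with probability at least $1-p$, the variance after every round is at most $(1+\epsilon)\Delta$, and simultaneously for all $\Delta$-runs $\mathbf S$ on the realized input,*

$$m(\mathbf D)\le\frac{150}{\epsilon^2}\,m(\mathbf S),\qquad N(\mathbf D,\mathbf S)\le6\Delta\,m(\mathbf S),$$

$$C=O\!\left(\frac{k\,m(\mathbf S)}{\epsilon^2}+\frac{\lambda^5}{\epsilon^6}\Big(m(\mathbf S)+\frac{Q(\mathbf S)}\Delta\Big)+k\log\frac2p\right).$$

*Proof.* We have $(1+8\eta)V\le(1+\epsilon)\Delta$. By Thm. 7(b), $\mathbf D$ is a threshold run with $\alpha=1+\epsilon/5$ and $\alpha'=\sqrt{1+\epsilon}$. Since $(\alpha'+1)^2\le6$, Thm. 4 gives the first two bounds. By Thm. 7(a), $J_a\le m(\mathbf D)$. By (3), $Q(\mathbf D)\le2Q(\mathbf S)+12\Delta m(\mathbf S)$. Insert both into Thm. 7(c) and use $C\le8kJ$. □

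The protocol thus controls loss and communication together. Take $\epsilon=1$ and any weight $\nu$ with $\lambda^5\le\nu\le k$. Then, for all $\Delta$-runs $\mathbf S$,

$$C+\nu\,Q(\mathbf D)/\Delta=O\big(k\,m(\mathbf S)+\nu\,Q(\mathbf S)/\Delta+k\log(2/p)\big).$$

If a synchronization is charged $k$ messages, the protocol is within a constant factor of hindsight for this joint objective, apart from a start-up cost.

It also improves the known worst-case bound. By (1) and (2), round $t$ adds at most $\mathbb E\|G_t\|^2$ to the expected variance, while each clipping removes at least $0.4\epsilon\Delta$. Hence $\mathbb E\,m(\mathbf D)\le2.5\,\mathbb EQ(\mathbf D)/(\epsilon\Delta)$. For steps of length at most $\sqrt\Delta$, the quantity $Q/\Delta$ is at least $k$ times smaller than the path-length bound of Kamp et al. [2016, 2019].

### 3.3 Competing with Partial Averaging

Thm. 8 compares $C$ with $k\,m(\mathbf S)$. A benchmark that balances small groups of learners may have $M(\mathbf S)$ much smaller than this. By Lm. 3(b), overwriting a single model gains little potential unless the corresponding online model is far from its own mean. A variance bound alone permits a distance of order $\sqrt{k\Delta}$. We show that nonexpansive dynamics with short steps make such outliers very unlikely.

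Call a time interval **calm** for a learner if its squared step lengths in the interval sum to more than $2$ with probability at most $10^{-4}$.

**Lemma 9** *In any environment, let $w_0,\dots,w_\tau$ be the trajectory of an unsynchronized learner with a fixed start, and let $X_t=\|w_t-\mathbb Ew_t\|$. Suppose that $\|g\|\le1$ everywhere, that $\mathbb EX_t^2\le1$ for all $t\le\tau$, and that $[0,\tau]$ splits into at most $B$ consecutive calm intervals. Then, with $K=5000e^{2\sqrt{\ln B}}$,*

$$\Pr\big[\max_{t\le\tau}X_t>jK\big]\le e^{-j}\qquad\text{for all integers }j\ge1 .$$

*Proof.* Let $c_t=\mathbb Ew_t$. Start a model at $c_s$ at time $s$, feed it the learner's examples, and let $Y_{s,t}$ be its distance from $c_t$ at time $t$. This variable depends only on the examples in $(s,t]$. Nonexpansiveness and the step bound give, for $s\le r\le t$,

$$Y_{s,t}\le Y_{s,r}+Y_{r,t},\qquad Y_{s,t}\le X_s+X_t,\qquad Y_{t-1,t}\le2,\qquad Y_{0,t}=X_t. \tag{5}$$

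For an interval $I$, let $Y_I$ be the maximum of $Y_{s,t}$ over $s\le t$ in $I$. We first show that, for $x,y\ge0$,

$$\Pr[Y_I>x+y+2]\le\Pr[Y_I>x]\,\Pr[Y_I>y]. \tag{6}$$

This is the stopping argument of Hoffmann-Jørgensen [1974]; see Khare and Rajaratnam [2017] for a version in semigroups with invariant metrics. Let $r$ be the first time in $I$ at which $Y_{s',r}>x$ for some $s'\le r$ in $I$. If $Y_{s,t}>x+y+2$, then $r\le t$. Either $s\ge r$, or (5) gives $Y_{s,t}\le x+2+Y_{r,t}$. In both cases the part of $I$ from $r$ onwards has maximum above $y$. That part uses only examples after $r$, which proves (6).

Put $x_i=686\cdot7^i$. We claim that $\Pr[Y_I>x_i]\le1/x_i$ whenever $I$ consists of at most $7^{i(i+1)/2}$ consecutive calm intervals.

For $i=0$, take an independent copy $w'$ of the trajectory. At the start of $I$, the two are more than $200$ apart with probability at most $2/200^2$. Apply Lm. 6 with $h=1$ and $\lambda=10$. Since $I$ is calm, the two stay within $200+11+6=217$ throughout $I$, except with probability at most $3\cdot10^{-4}$. At the first time in $I$ with $X_t>219$, if there is one, the copy is within $2$ of $c_t$ with conditional probability at least $3/4$. Hence $\Pr[\max_IX_t>219]\le4\cdot10^{-4}$. As $Y_I\le2\max_IX_t$, the claim holds for $i=0$.

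For the step from $i$ to $i+1$, write $x=x_i$. Split $I$ into at most $7^{i+1}\le x/14$ pieces to which the claim for $i$ applies. By (6), a piece has maximum above $2x+2$ with probability at most $x^{-2}$. By Chebyshev's inequality, a cut point $r$ has $X_r>x$ with probability at most $x^{-2}$. All these events together have probability at most $1/(7x)$. If none occurs, split any $[s,t]\subseteq I$ at its first and last cut points. Then (5) gives $Y_{s,t}\le2(2x+2)+2x\le7x$, which proves the claim.

Finally take $i=\lceil\sqrt{2\log_7B}\rceil$. Then $7^{i(i+1)/2}\ge B$ and $x_i+2\le K$. Iterating (6) gives $\Pr[Y_{[0,\tau]}>jK]\le x_i^{-j}\le e^{-j}$. □

**Theorem 10** *Suppose that $\|g\|\le\sqrt\Delta$ everywhere. There is a protocol that, in every environment and with probability at least $1-2p$, keeps the variance at most $15\Delta$ and satisfies, simultaneously for all safe $\Delta$-runs $\mathbf S$ on the realized input,*

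$$C\le e^{O(\sqrt{\ln k})}\lambda^5\,M(\mathbf S)+O\big(\lambda^5Q(\mathbf S)/\Delta+k\log(2/p)\big).$$

*Proof.* Let $V=9\Delta$, $\eta=1/12$ and $B=4\cdot10^4k^3$. The corresponding $K$ in Lm. 9 is $e^{O(\sqrt{\ln k})}$. Let $c_0$ be a sufficiently large absolute constant. If $k<\max(P,c_0K^4\lambda)$, use Thm. 8 with $\epsilon=1$; the claim follows from $m(\mathbf S)\le M(\mathbf S)$.

Otherwise run Alg. 1 with the resolution rule that always averages, and assume the conclusions of Thm. 7. The variance is then at most $(1+8\eta)V=15\Delta$.

*There are no outliers.* Rescale so that $\Delta=1/100$, and condition on the start of a phase. All models are equal at this time, so their free continuations are independent and identically distributed. Let $v_t=\mathbb EX_t^2$ for one of them.

Cut time into consecutive blocks. End a block as soon as the probability that a learner's clock gains more than $1$ in it exceeds $10^{-4}$. Since one step adds at most $1$, every block is calm, including an incomplete one. Let $\tau$ be the earliest of $T$, the end of the $B$-th complete block, and the first time with $v_t\ge99\Delta$. By (2), $v_t\le v_{t-1}+\Delta$, so $v_t\le1$ up to $\tau$. By Lm. 9, all learners stay within $\lceil\lambda\rceil K$ of their common expectation up to $\tau$, except with probability $ke^{-\lambda}$.

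We next show that the phase ends by time $\tau$, except with probability $e^{-\lambda}$. This is clear if $\tau=T$.

Suppose that $\tau$ ends the $B$-th block. The number of blocks in which a given clock gains more than $1$ is at most $B$ and has mean at least $4k^3$. It is therefore at least $2k^3$ with probability at least $5\cdot10^{-5}$. Since $k\ge c_0\lambda$, some clock reaches $2k^3$ by time $\tau$, except with probability $e^{-\lambda}$. All quanta are at most $k^2$, so a clock gains at most $k^2+1$ from one report to the next. A learner whose clock reaches $2k^3\ge(k+1)(k^2+1)$ has thus reported more than $k$ times, which ends the phase.

Suppose instead that $v_\tau\ge99\Delta$. Form $\lfloor k/2\rfloor\ge k/3$ disjoint pairs of learners, and let $F_i$ be half the squared distance of the $i$-th pair at time $\tau$. These variables are independent with mean $v_\tau$, and Lm. 9 gives $\mathbb EF_i^2=O(K^4)$. Using $e^{-x}\le1-x+x^2/2$ for $x\ge0$ in the exponential Markov inequality, their average is below $v_\tau/2$ with probability at most

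$$\exp\!\Big(-\frac{\lfloor k/2\rfloor\,v_\tau^2}{8\,\mathbb EF_1^2}\Big)\le e^{-\lambda}.$$

Otherwise the variance of the configuration is at least $\frac1k\sum_iF_i\ge v_\tau/6>15\Delta$. By Thm. 7(b), the phase then ends by time $\tau$.

A union bound over the phases costs $T(k+1)e^{-\lambda}\le p$. Outside this event, every model of every $D_t'$ is within $2\lceil\lambda\rceil K=20\lceil\lambda\rceil K\sqrt\Delta$ of the mean of $D_t'$.

*Counting phases.* Let $\Lambda=(20\lceil\lambda\rceil K+2)^2$, and follow the potential $\|D_t-S_t\|^2$. In each round, apply the local updates, then the overwrites of $\mathbf S$, then our resolution. By Lm. 3(b) and safety, each model overwritten by $\mathbf S$ adds at most $\Lambda\Delta/k$. By Lm. 3(a) and Thm. 7(a), averaging after an alarm removes at least $3\Delta$, and any other averaging adds at most $\Delta$. Writing $N=N(\mathbf D,\mathbf S)$, we obtain

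$$4J_a+N/\Delta\le J+\Lambda M(\mathbf S)/k .$$

On the other hand, Thm. 7(c), (3) and $k\ge P$ give

$$J\le\tfrac12\big(4J_a+N/\Delta\big)+\frac{PQ(\mathbf S)}{2k\Delta}+2\log_2\frac4p .$$

Together these yield $kJ\le\Lambda M(\mathbf S)+PQ(\mathbf S)/\Delta+4k\log_2(4/p)$, and $C\le8kJ$. □

## 4 Lower Bounds

We now show that the dependence on the slack in Thm. 4 is asymptotically exact, and that the monitoring term in Thms. 8 and 10 cannot be removed.

### 4.1 The Competitive Ratio

For $\alpha=\alpha'=1+\epsilon$, Thm. 4 gives the ratio $(4+O(\epsilon))/\epsilon^2$. Among deterministic operators for nonexpansive updates, the leading constant is optimal. In particular, no finite ratio is possible without slack. Kamp et al. [2014] also suggested measuring variance with other distances. The competitive guarantee can fail completely under such a change.

**Theorem 11** *Let $k=2$, $\Delta=1$ and $\alpha>1$. Consider any deterministic online operator that preserves the mean and keeps the variance at most $\alpha^2$ for all sequences of nonexpansive update maps.*

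*(a) In the Euclidean plane, for every $m\ge1$ there are an input and a $\Delta$-run with $m(\mathbf S)\le m$ on which the operator acts at least $4m/(\alpha-1)^2-1$ times.*

*(b) If nonexpansiveness and variance refer to the maximum norm of the plane, the operator can be forced to act arbitrarily often while $m(\mathbf S)\le\lceil\alpha\rceil$.*

*Proof.* Call $(w_1-w_2)/2$ the offset of a configuration. The variance is its squared norm. Let $e_l=d_l-s_l$, and write $\|e_1\|=R+c$ and $\|e_2\|=R-c$.

In each round, the adversary can send $(d_l,s_l)$ to any pair $(d_l',s_l')$ at the same distance. It uses the map $w\mapsto s_l'+\ell(w-s_l)\,e_l'/\|e_l\|$, where $\ell$ is a norming functional of $e_l$, or a constant map if $e_l=0$. Since both systems preserve their means, the next value of $R$ is at least $\|e_1'+e_2'\|/2$.

(a) Let $u,v$ be orthonormal. In a first stage, choose $e_1'=(R+c)u$ and $e_2'=(R-c)u$, and give $S'$ the offset $v$. If the operator acts, $\mathbf S$ does not, and $R$ does not decrease. Otherwise $\mathbf S$ changes its offset to $-v$. The differences become $(R+c)u+2v$ and $(R-c)u-2v$, so by convexity $R^2$ grows by at least $4$. Continue until the operator has acted the required number of times or $\mathbf S$ has acted $m$ times. In the latter case $R^2\ge4m$.

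In the second stage $\mathbf S$ never acts. Fix $x>\alpha-1$. As the angle between $e_1'$ and $e_2'$ varies, $\|e_1'-e_2'\|/2$ ranges over $[|c|,R]$. While $R\ge x$, make it equal to $\max(x,|c|)$, and give $S'$ the unit offset in the direction of $e_1'-e_2'$. The offset of $D'$ then has norm at least $1+x>\alpha$, so the operator must act. By the parallelogram law,

$$\|(e_1'+e_2')/2\|^2=R^2+c^2-\max(x,|c|)^2\ge R^2-x^2 .$$

The stage therefore lasts at least $\lfloor4m/x^2\rfloor$ rounds. Take $x$ sufficiently close to $\alpha-1$.

(b) Take $u=(1,1)$ and $v=(1,-1)$, so that $\|au+bv\|=|a|+|b|$. In the first stage, each action of $\mathbf S$ now increases $R$ by $2$. After $\lceil\alpha\rceil$ such actions, $R>\alpha$. From then on choose $e_1'=(R+c)u$ and $e_2'=(R-c)v$, and give $S'$ offset zero. Both $(e_1'+e_2')/2$ and $(e_1'-e_2')/2$ have norm $R$. Hence the operator must act in every round, and $R$ never decreases. □

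### 4.2 The Cost of Monitoring

Here we allow any randomized protocol, with messages of any size, in which a learner overwrites its model only on receiving a message. Consider the update $\varphi(w,z)=w+\gamma z$ on the real line, with $z\in\{-1,1\}$ and $0<\gamma\le\sqrt\Delta$. This is a gradient step on a linear loss, and every run has $Q=T\gamma^2$.

**Theorem 12** *Let $\alpha\ge1$ and $b=\lceil400\alpha^2\Delta/\gamma^2\rceil\le T$. Suppose that in every environment a protocol keeps the variance at most $\alpha^2\Delta$ throughout, with probability at least $3/4$. Then there is an environment in which never synchronizing keeps the variance zero, and yet*

$$\mathbb E\,C\ge\tfrac14\lfloor T/b\rfloor=\Omega\big(Q/(\alpha^2\Delta)\big).$$

*Proof.* Give all learners the same uniformly random sign in each round. This is a mixture of environments consisting of point masses, and in each of them the unsynchronized models coincide.

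Fix a block of $b$ rounds. Call a party (a learner or the coordinator) *eager* if it would send a message in the block were it to receive none there. Every eager party actually sends or receives a message in the block. So the number of messages is at least half the number of eager parties.

Now modify the input by giving the learners independent signs inside this block. This is again a mixture of environments. Whether a party is eager depends only on the past, the random coins of the protocol, and its own signs. The expected number $\chi$ of eager parties is therefore the same for both inputs.

Suppose that no message is sent in the modified block. The difference of two models then changes by $\gamma$ times a sum of $2b$ independent signs. Whatever its initial value, its absolute value at the end is at most $3\alpha\sqrt\Delta$ with probability at most

$$\frac{3\alpha\sqrt\Delta/\gamma+1}{\sqrt{\pi b}}\le\frac18 .$$

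By Markov's inequality, with probability at least $3/4$ the signs are such that at least half of all pairs end farther apart than this. By (1), the variance then exceeds $\alpha^2\Delta$.

If no party is eager, no message is sent. The protocol thus fails with probability at least $3/4-\chi$, which forces $\chi\ge1/2$. So under common signs each block costs at least $1/4$ message in expectation. Sum over disjoint blocks, and fix a sign sequence that attains at least the average. □

The same inputs separate clocks from safe zones. Under common random signs, all learners leave the ball of radius $\sqrt\Delta$ around the reference vector together, on average once every $O(\Delta/\gamma^2)$ rounds. The protocol of Kamp et al. [2014] with batch size one therefore sends $\Omega(kQ/\Delta)$ messages in expectation. For constant $\epsilon$, Thm. 8 gives $O(\lambda^5Q/\Delta+k\log(2/p))$.

## 5 Conclusion

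For nonexpansive learners, knowing the future saves only a constant factor in synchronizations over a variance threshold with a little slack. When the learners share a distribution, the threshold can be monitored at a cost governed by the squared movement of one learner, under arbitrary drift. With short steps, even a clairvoyant choice of which learners to balance saves only a subpolynomial factor in $k$, up to logarithms and this cost.

We have not optimized the logarithmic factors, and the constants in Thm. 10 make it a purely asymptotic statement. Whether its factor $e^{O(\sqrt{\ln k})}$ can be replaced by a constant is open. The monitoring term is necessary in the worst case, but safe zones are cheaper on inputs where the models only jitter around a fixed point, so a monitor that combines both certificates would be useful. Finally, Thm. 11(b) shows that an extension to non-Euclidean models needs an assumption beyond nonexpansiveness.

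## Bibliography

Heinz H. Bauschke and Patrick L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces.* Springer, 2011.

Graham Cormode, S. Muthukrishnan, and Ke Yi. Algorithms for distributed functional monitoring. *ACM Transactions on Algorithms*, 7(2), 2011.

Koby Crammer, Ofer Dekel, Joseph Keshet, Shai Shalev-Shwartz, and Yoram Singer. Online passive-aggressive algorithms. *Journal of Machine Learning Research*, 7:551–585, 2006.

Sashka Davis, Jeff Edmonds, and Russell Impagliazzo. Online algorithms to minimize resource reallocations and network communication. In *APPROX*, 2006.

Ofer Dekel, Ran Gilad-Bachrach, Ohad Shamir, and Lin Xiao. Optimal distributed online prediction using mini-batches. *Journal of Machine Learning Research*, 13:165–202, 2012.

Victor H. de la Peña. A general class of exponential inequalities for martingales and ratios. *Annals of Probability*, 27(1), 1999.

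Nick Duffield, Carsten Lund, and Mikkel Thorup. Learn more, sample less: Control of volume and variance in network measurement. *IEEE Transactions on Information Theory*, 51(5), 2005.

Nikos Giatrakos, Antonios Deligiannakis, and Minos Garofalakis. Scalable approximate query tracking over highly distributed data streams. In *SIGMOD*, 2016.

Jørgen Hoffmann-Jørgensen. Sums of independent Banach space valued random variables. *Studia Mathematica*, 52:159–186, 1974.

Michael Kamp, Mario Boley, Daniel Keren, Assaf Schuster, and Izchak Sharfman. Communication-efficient distributed online prediction by dynamic model synchronization. In *ECML PKDD*, pages 623–639, 2014.

Michael Kamp, Sebastian Bothe, Mario Boley, and Michael Mock. Communication-efficient distributed online learning with kernels. In *ECML PKDD*, 2016.

Michael Kamp, Mario Boley, Michael Mock, Daniel Keren, Assaf Schuster, and Izchak Sharfman. Adaptive communication bounds for distributed online learning. arXiv:1911.12896, 2019.

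Apoorva Khare and Bala Rajaratnam. The Hoffmann-Jørgensen inequality in metric semigroups. *Annals of Probability*, 45, 2017.

Lingjing Kong, Tao Lin, Anastasia Koloskova, Martin Jaggi, and Sebastian U. Stich. Consensus control for decentralized deep learning. In *ICML*, 2021.

Albert B. J. Novikoff. On convergence proofs on perceptrons. In *Symposium on the Mathematical Theory of Automata*, 1962.

Harekrushna Sahu, Pratik Jawanpuria, and Pranay Sharma. FedSEA: Achieving benefit of parallelization in federated online learning. arXiv:2604.19336, 2026.

Izchak Sharfman, Assaf Schuster, and Daniel Keren. A geometric approach to monitoring threshold functions over distributed data streams. *ACM Transactions on Database Systems*, 32(4), 2007.

Daniel D. Sleator and Robert E. Tarjan. Amortized efficiency of list update and paging rules. *Communications of the ACM*, 28(2):202–208, 1985.

Sebastian U. Stich. Local SGD converges fast and communicates little. In *ICLR*, 2019.

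Michail Theologitis, Georgios Frangias, Georgios Anestis, Vasilis Samoladas, and Antonios Deligiannakis. Communication-efficient distributed deep learning via federated dynamic averaging. In *EDBT*, 2025.

Ke Yi and Qin Zhang. Multidimensional online tracking. *ACM Transactions on Algorithms*, 8(2), 2012.
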